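# Accelerated alternating minimization and the optimal exchange of gradients for block minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tupitsa's accelerated alternating minimization method spends one gradient on every exact block minimization. With $n$ blocks, its error after $k$ iterations is at most $nLR^2\min\{4/k^2,(1-\sqrt{\mu/(nL)})^{k-1}\}$.

The first part of this paper counts the two operations separately. Given $G$ gradients and $B$ block minimizations, put $W=G+B/n$. We obtain the expected error $2LR^2/(GW)$ for convex functions and the exponent $\sqrt{GW\mu/L}$ for strongly convex ones. The two budgets therefore multiply. For $B\gg nG$, far fewer gradients are needed than any first-order method requires.

The second part removes the need to know $L$ and $\mu$, and replaces strong convexity by the Polyak–Łojasiewicz condition.

The third part proves a matching lower bound for all $n\ge2$, $G$ and $B$. It holds for deterministic methods and for randomized zero-respecting methods.

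**Keywords:** convex optimization, alternating minimization, oracle complexity.

## Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ has an $L$-Lipschitz gradient and a minimizer $x_*$. Unless stated otherwise, $f$ is $\mu$-strongly convex with $0\le\mu<L$. We write
$$\Delta(x)=f(x)-f(x_*),\qquad R=\|x^0-x_*\|,\qquad q=\mu/L,\qquad \kappa=L/\mu .$$
The coordinates form $n\ge2$ blocks. A method may ask for $T_i(y)$, a minimizer of $f$ over the points that differ from $y$ only in block $i$. All block minima and line minima are assumed to be attained. Comparison with a gradient step in block $i$ gives
$$f(T_i(y))\le f(y)-\frac1{2L}\|\nabla_if(y)\|^2. \tag{1}$$

Plain alternating minimization uses no gradients. It converges as $O(1/k)$ in the convex case [3], and with a random order of blocks it needs $O(n\kappa\ln(1/\varepsilon))$ steps in the strongly convex case [4]. In [5] it is accelerated by means of block gradients, and in [2] by means of full gradients and the line search of [6]. The main theorem of [1] states that $k$ iterations, each containing a line search, a gradient and a block minimization, give
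$$\Delta(x^k)\le nLR^2\min\Big\{\frac4{k^2},\Big(1-\sqrt{\frac{\mu}{nL}}\Big)^{k-1}\Big\} \tag{2}$$
when $\mu$ is known. For methods that use only values and gradients, the optimal linear factor is $(1-\sqrt q)^{2k}$ [7, 8]. The optimal order of complexity is also attained with unknown constants [9, 10, 11]. Sliding methods [12, 13] separate the complexities of two gradient oracles. Catalyst envelopes [14] accelerate an inner method by applying it to a regularized function, whose block minimizers are not supplied by $T_i$.

Suppose that $G$ gradients and $B$ calls to the maps $T_i$ are available. To our knowledge, the best existing guarantee on this class is the better of two separate ones. The exponent is of order $G\sqrt q$ for accelerated methods and of order $qB/n$ for alternating minimization. We show that, with $W=G+B/n$, the optimal error is
$$\Big(\mu+\frac{L}{GW}\Big)R^2\exp\Big(-\Theta\big(\sqrt{qGW}+qW\big)\Big), \tag{3}$$
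up to an absolute factor. For $G=B=k$ this removes $n$ from (2), as accelerated gradient descent already does. The new range is $nG\ll B\ll n\kappa G$, where (3) is better in order than both earlier guarantees.

We first prove the upper bound, then treat unknown constants, and then prove the lower bound.

The upper bounds build on known techniques. Separating the descent step from the dual step is linear coupling [15]. In [16, 17] a greedy descent step is paired with a randomized dual step, and in [18] gradient estimates with multiplicative variance are accelerated. Skipping an expensive operation at random appears in [19]. The adaptive method uses steps of Polyak type with a moving target, as in [20]. The lower bound follows the chain and resisting-oracle scheme of [21, 22, 23]. Its new ingredient is a smooth convex function whose block minimizers are given by a nonsymmetric shift operator.

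## Alternating minimization with rare gradients

Each iteration of the following method calls exactly one of the two oracles. For $p\in(0,1]$ put
$$M=1+\frac{1-p}{np}.$$

**Algorithm 1.** Input: $x^0$, $p$, $L$, $\mu$. Set $\eta=p^2M/L$, $A_0=0$, $\tau_0=1$, $v^0=x^0$. For $k\ge0$:

1. Find $a>0$ from $a^2=\eta(A_k+a)(\tau_k+\mu a)$. Set $A_{k+1}=A_k+a$ and $\tau_{k+1}=\tau_k+\mu a$.
2. Choose $y^k$ by one of two options.
   - (a) Set $y^k=x^k+\dfrac{a\tau_k}{A_k\tau_{k+1}+a\tau_k}(v^k-x^k)$.
   - (b) Let $y^k$ minimize $f$ on the segment $[x^k,v^k]$.
3. With probability $p$, set $\hat g=\nabla f(y^k)/p$ and $x^{k+1}=y^k-\nabla f(y^k)/L$. Otherwise draw a uniform block $i$, and set $\hat g=0$ and $x^{k+1}=T_i(y^k)$.
4. Set $v^{k+1}=(\tau_kv^k+\mu ay^k-a\hat g)/\tau_{k+1}$.

The root in step 1 exists because $\eta\mu\le q<1$. Option (a) needs neither function values nor line searches. For option (b) and the later methods, note that a minimizer $y$ of $f$ on $[x,v]$ satisfies
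$$f(y)\le f(x),\qquad\langle\nabla f(y),v-y\rangle\ge0. \tag{4}$$

**Lemma 1.** Let $\tau,a>0$, $\tau'=\tau+\mu a$ and $g=\nabla f(y)$. Let $\hat g$ be a random vector with mean $g$, and let $v'=(\tau v+\mu ay-a\hat g)/\tau'$. Then
$$\frac{\tau'}2\mathbb E\|v'-x_*\|^2\le\frac\tau2\|v-x_*\|^2-a\Delta(y)-\frac{a\tau}{\tau'}\langle g,v-y\rangle+\frac{a^2}{2\tau'}\mathbb E\|\hat g\|^2 .$$

*Proof.* Put $\bar v=(\tau v+\mu ay)/\tau'$. The left side equals
$$\frac{\tau'}2\|\bar v-x_*\|^2-a\langle g,y-x_*\rangle-\frac{a\tau}{\tau'}\langle g,v-y\rangle+\frac{a^2}{2\tau'}\mathbb E\|\hat g\|^2 .$$
Convexity of the squared norm gives $\tau'\|\bar v-x_*\|^2\le\tau\|v-x_*\|^2+\mu a\|y-x_*\|^2$. Strong convexity gives $\langle g,y-x_*\rangle\ge\Delta(y)+\frac\mu2\|y-x_*\|^2$. Substituting both proves the lemma. ∎

**Theorem 1.** Run Algorithm 1 for $N$ iterations. Let $G=pN$ and $B=(1-p)N$ be the expected numbers of gradients and block minimizations, and let $W=G+B/n$. Then
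$$\mathbb E\Delta(x^N)\le\min\Big\{\frac{2LR^2}{GW},\ 4\Big(\mu+\frac L{GW}\Big)R^2e^{-\sqrt{qGW}}\Big\}. \tag{5}$$
With option (b), also $\mathbb E\Delta(x^{k+1})\le(1-qW/N)\,\mathbb E\Delta(x^k)$ for every $k$.

*Proof.* Let $\mathbb E_k$ be the expectation over step 3 of iteration $k$, and let $g=\nabla f(y^k)$. By (1) and the descent lemma, the expected decrease in step 3 is at least $\frac1{2L}(p+\frac{1-p}n)\|g\|^2$. Hence
$$\mathbb E_k\hat g=g,\qquad\mathbb E_k\|\hat g\|^2=\frac1p\|g\|^2,\qquad\mathbb E_k\Delta(x^{k+1})\le\Delta(y^k)-\frac\eta{2p}\|g\|^2. \tag{6}$$
Both options ensure that
$$A_k\big(f(y^k)-f(x^k)\big)\le\frac{a\tau_k}{\tau_{k+1}}\langle g,v^k-y^k\rangle. \tag{7}$$
For (a), the right side equals $A_k\langle g,y^k-x^k\rangle$, so (7) is convexity. For (b), it follows from (4).

Put $\Phi_k=A_k\Delta(x^k)+\frac{\tau_k}2\|v^k-x_*\|^2$. Multiply the last inequality of (6) by $A_{k+1}$ and add Lemma 1. The terms with $\|g\|^2$ cancel because $a^2=\eta A_{k+1}\tau_{k+1}$. Then (7) gives $\mathbb E_k\Phi_{k+1}\le\Phi_k$. Thus
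$$\mathbb E\Delta(x^N)\le\frac{R^2}{2A_N}.$$

Since $\tau_{k+1}=1+\mu A_{k+1}$,
$$\int_{A_k}^{A_{k+1}}\frac{dt}{\sqrt{t(1+\mu t)}}\ge\frac a{\sqrt{A_{k+1}\tau_{k+1}}}=\sqrt\eta .$$
Sum over $k$ and use $\eta N^2=GW/L$. This gives $A_N\ge GW/(4L)$. For $\mu>0$ it also gives $\mu A_N\ge\sinh^2(s/2)$, where $s=\sqrt{qGW}$. Now (5) follows from
$$4\sinh^2(s/2)=e^s(1-e^{-s})^2\ge\frac{e^s}{(1+1/s)^2}\ge\frac{e^s}{2(1+s^{-2})}.$$

The last claim follows from (4), (6), the inequality $\|g\|^2\ge2\mu\Delta(y^k)$ and the identity $\mu\eta/p=qW/N$. ∎

**Remark.** The proof of (5) uses step 3 only through (6). Suppose instead that every iteration minimizes over a random block and computes one uniformly chosen partial derivative. Let $\hat g$ equal $d$ times this derivative in the chosen coordinate and zero elsewhere. Then (6) holds with $p=1/d$ and $\eta=1/(ndL)$, so (5) holds with $N^2/(nd)$ in place of $GW$. Thus $O(\sqrt{nd\kappa}\ln(1/\varepsilon))$ block minimizations and scalar derivatives suffice. Bound (2) calls for $O(d\sqrt{n\kappa}\ln(1/\varepsilon))$ scalar derivatives.

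Randomization can be avoided at the cost of a factor $n$. An *inner step from $x$ with anchor $v$* finds a minimizer $y$ of $f$ on $[x,v]$ and moves to the best point $x^+$ among $T_1(y),\dots,T_n(y)$. Its *gain* is $f(y)-f(x^+)$. By (1), the gain is at least $\|\nabla f(y)\|^2/(2nL)$. Function values therefore identify a point with a small gradient before any gradient is computed.

**Algorithm 2.** Input: $x^0$, an integer $m\ge1$, $L$, $\mu$. Set $\eta=A_0=m/(nL)$, $\tau_0=1$, $v^0=x^0$. Obtain $z^0$ by $m$ inner steps from $x^0$ with anchor $v^0$. For $k\ge0$:

1. Obtain $z^{k+1}$ by $m$ inner steps from $z^k$ with anchor $v^k$. Let $y^k$ be the point $y$ of the step with the smallest gain.
2. Find $a>0$ from $a^2=\eta A_k(\tau_k+\mu a)$. Set $A_{k+1}=A_k+a$ and $\tau_{k+1}=\tau_k+\mu a$.
3. Set $v^{k+1}=(\tau_kv^k+\mu ay^k-a\nabla f(y^k))/\tau_{k+1}$.

**Theorem 2.** Let $m\mu\le nL$. After $k\ge1$ gradients and $nm(k+1)$ block minimizations, Algorithm 2 satisfies
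$$\Delta(z^k)\le\frac{nLR^2}m\min\Big\{\frac{16}{k^2},\ 3\Big(1+\sqrt{\frac{m\mu}{nL}}\Big)^{-k}\Big\}.$$

*Proof.* In an inner step with anchor $x^0$, convexity and (4) give
$$\Delta(y)\le\langle\nabla f(y),x^0-x_*\rangle\le R\|\nabla f(y)\|.$$
Hence $\Delta(x^+)\le\Delta(y)-\Delta(y)^2/(2nLR^2)$. So $1/\Delta$ grows by at least $1/(2nLR^2)$ in each such step, and $\Delta(z^0)\le2R^2/\eta$. The potential $\Phi_k=A_k\Delta(z^k)+\frac{\tau_k}2\|v^k-v_*\|^2$, where $v_*=x_*$, therefore starts from $\Phi_0\le\frac52R^2$.

The choice of $y^k$ gives
$$\Delta(z^k)-\Delta(z^{k+1})\ge\frac\eta2\|\nabla f(y^k)\|^2,\qquad\Delta(y^k)\ge\Delta(z^{k+1}).$$
Together with (4) and Lemma 1 for $\hat g=\nabla f(y^k)$, these inequalities yield $\Phi_{k+1}\le\Phi_k$. Thus $\Delta(z^k)\le5R^2/(2A_k)$.

Since $\mu A_0\le1$, we have $\tau_k=1+\mu(A_k-A_0)\ge\max\{1,\mu A_k\}$. Therefore $A_{k+1}\ge(1+\sqrt{\eta\mu})A_k$. Because $A_k\ge\eta$, we also have
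$$A_{k+1}\ge A_k+\sqrt{\eta A_k}\ge\big(\sqrt{A_k}+0.4\sqrt\eta\big)^2 .$$
These two recurrences give the two bounds. ∎

Up to absolute constants, this is (2) with $L/m$ in place of $L$ and the same number of gradients.

## Adaptability to strong convexity

In this section $f$ is convex and $L$-smooth, and $\mu\ge0$ denotes only a Polyak–Łojasiewicz constant:
$$\|\nabla f(x)\|^2\ge2\mu\Delta(x)\quad\text{for all }x.$$
This condition implies $\Delta(x)\ge\frac\mu2\operatorname{dist}(x,X_*)^2$, where $X_*$ is the solution set [24, Appendix A]. Put $\Delta_0=\Delta(x^0)$ and
$$D=\sup\{\operatorname{dist}(x,X_*):f(x)\le f(x^0)\}.$$
We assume $D<\infty$. For $\mu>0$ this is automatic, since $D^2\le2\Delta_0/\mu$.

**Algorithm 3.** Input: $x^0$, $p$. Obtain $x$ by a line search from $x^0$ along $-\nabla f(x^0)$. Set $\delta=f(x^0)-f(x)$ and $A=\delta/\|\nabla f(x^0)\|^2$. Each *phase* begins by setting $z=v=x$ and $\Sigma=0$, and then repeats these steps:

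1. Let $y$ minimize $f$ on $[x,v]$.
2. With probability $p$, compute $g=\nabla f(y)$, obtain the new $x$ by a line search from $y$ along $-g$, and set
$$a=\min\{\delta/\|g\|^2,\ A-\Sigma\},\qquad v\leftarrow v-ag,\qquad\Sigma\leftarrow\Sigma+a .$$
Otherwise set $x\leftarrow T_i(y)$ for a uniform block $i$.
3. If $f(z)-f(x)\ge3\delta$, double both $A$ and $\delta$ and end the phase. Otherwise, if $\Sigma=A$, halve $\delta$ and end the phase.

We call the two kinds of phases *doubling* and *halving*. The values of $f$ never increase. If the gradient vanishes at $x^0$ or at some $y$, a solution has been reached and we stop counting.

Put $\gamma=\sqrt{\delta/A}$. A doubling phase preserves $\gamma$. A halving phase preserves $A$ and halves $\gamma^2$. With the convention $1/0=\infty$, define
$$\omega(\gamma)=\min\{6\gamma D,\ 64\gamma^2/\mu\}.$$

**Lemma 2.** At the start of every phase, for all outcomes of the random choices,
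$$\delta\le\omega(\gamma),\qquad\Delta(x)\le\max\{2\delta,\omega(\gamma)\}. \tag{8}$$
In particular, $\Delta(x)\le2\omega(\gamma)$ and $A\le\min\{6D/\gamma,\ 64/\mu\}$.

*Proof.* Initially $\gamma=\|\nabla f(x^0)\|$. Both $\delta$ and $\Delta(x)$ are at most $\Delta_0\le\min\{\gamma D,\gamma^2/(2\mu)\}$, so (8) holds.

Suppose that (8) holds at the start of a doubling phase. Then $3\delta\le\Delta(z)$, so (8) forces $\Delta(z)\le\omega(\gamma)$. Hence $2\delta\le\omega(\gamma)$, and (8) holds after the update.

Now consider a halving phase. The first inequality of (8) is preserved because $\omega(\gamma/\sqrt2)\ge\omega(\gamma)/2$. Index the gradient iterations of the phase by $j$, and let $x$ be its last point. We have $\sum a_j=A$ and $a_j\|g_j\|^2\le\delta$. By monotonicity, convexity and (4), every $u$ satisfies
$$A\big(f(x)-f(u)\big)\le\sum_ja_j\langle g_j,v_j-u\rangle\le\frac12\|z-u\|^2+\frac12\sum_ja_j^2\|g_j\|^2\le\frac12\|z-u\|^2+\frac{A\delta}2 .$$
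Let $z_*$ be the solution nearest to $z$, and let $\rho=\|z-z_*\|$. Taking $u=z+t(z_*-z)$ with $t\in[0,1]$ gives
$$\Delta(x)\le(1-t)\Delta(z)+\frac{t^2\rho^2}{2A}+\frac\delta2 .$$

If $\rho^2\le A\delta$, take $t=1$. Then $\Delta(x)\le\delta$, which is twice the new value of $\delta$.

Otherwise take $t=\sqrt{A\delta}/\rho$. Since $\Delta(z)-\Delta(x)<3\delta$, we get $t\Delta(z)\le4\delta$, that is, $\Delta(z)\le4\gamma\rho$. Using $\rho\le D$ and $\rho^2\le2\Delta(z)/\mu$, we conclude that
$$\Delta(x)\le\Delta(z)\le\min\{4\gamma D,\ 32\gamma^2/\mu\}\le\omega(\gamma/\sqrt2).$$
In both cases (8) holds after the update. ∎

**Lemma 3.** Conditionally on the past, a phase with parameter $A$ computes at most $4+5\sqrt{LA/M}$ gradients in expectation.

*Proof.* For an iteration with new point $x^+$, put $X=\|\nabla f(y)\|^2/\delta$ and
$$Z=\mathbf 1_{\{\text{gradient computed}\}}\min\Big\{1,\frac1{AX}\Big\}+\min\Big\{1,\frac{f(y)-f(x^+)}{3\delta}\Big\}.$$
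Before the last iteration of the phase, each of the two terms sums to less than one. So $\sum Z\le4$ over the whole phase.

For $t_i\ge0$ we have $\sum_i\min\{1,t_i\}\ge\min\{1,\sum_it_i\}$. By this inequality, (1) and the descent lemma, the conditional mean of $Z$ is at least
$$p\min\Big\{1,\frac1{AX}\Big\}+pM\min\Big\{1,\frac X{6L}\Big\}\ge p\min\Big\{1,\ 2\sqrt{\frac M{6LA}}\Big\}.$$
The last step is immediate if either minimum on the left equals one. Otherwise it is the arithmetic–geometric mean inequality.

Summing conditional means up to the end of the phase bounds its expected length by $\frac4p\max\{1,\sqrt{3LA/(2M)}\}$. Each iteration computes a gradient with probability $p$. ∎

**Theorem 3.** Let $0<\varepsilon\le\Delta_0/2$. The expected number of gradients that Algorithm 3 computes before $\Delta(x)\le\varepsilon$ is
$$O\Big(\sqrt{\frac{LD^2}{M\varepsilon}}+\ln\frac{LD^2}\varepsilon\Big).$$
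If $\mu>0$, it is also
$$O\Big(\Big(1+\sqrt{\frac\kappa M}\Big)\ln\frac{\Delta_0}\varepsilon+\ln\kappa\Big).$$
The constants are absolute. The expected number of block minimizations is at most $(1-p)/p$ times the expected number of gradients.

*Proof.* By Lemma 3, it suffices to bound, for every outcome, the number of phases that start with $\Delta(x)>\varepsilon$ and the sum of $\sqrt A$ over them. By Lemma 2, these phases have
$$\gamma>\frac\varepsilon{12D},\qquad\gamma^2>\frac{\mu\varepsilon}{128},\qquad A\le\bar A:=\min\Big\{\frac{72D^2}\varepsilon,\frac{64}\mu\Big\}.$$
Initially $A\ge1/(2L)$ and $\gamma^2\le2L\Delta_0\le L^2D^2$. Every phase doubles $A$ or halves $\gamma^2$. The number of phases is therefore $O(\ln(LD^2/\varepsilon))$. For $\mu>0$ it is also $O(\ln\kappa+\ln(\Delta_0/\varepsilon))$.

Over the doubling phases, $\sum\sqrt A=O(\sqrt{\bar A})$. Over the halving phases,
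$$\sum\sqrt A\le\sum\sqrt{6D/\gamma}=O(D/\sqrt\varepsilon),$$
because the values of $\gamma$ form a geometric sequence. This proves the first bound.

Let $\mu>0$. By the same geometric sum and $D^2\le2\Delta_0/\mu$, the halving phases with $\gamma^2\ge\mu\Delta_0$ contribute $O(\mu^{-1/2})$. There are $O(\ln(\Delta_0/\varepsilon))$ other halving phases, and each has $\sqrt A\le8\mu^{-1/2}$. This proves the second bound. The last claim is Wald's identity. ∎

## Lower bound

A method starts from $x^0=0$. It may request block gradients, block minimizers, function values and exact line searches. Only the first two are charged, and a full gradient counts as $n$ block gradients.

A method is *zero-respecting* if every point that it submits or outputs is supported on coordinates that were nonzero in some earlier block gradient or block minimizer. It may be randomized. Algorithms 1–3 and the method of [1] are zero-respecting.

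We construct a chain along which a gradient advances by $2m$ coordinates, while a block minimization advances by only one. Fix an integer $m\ge1$ and a number $\theta\in(0,\frac12]$. Let $S$ be the cyclic shift $(Sw)_j=w_{j-1}$ on $\mathbb R^\ell$, with indices $0,\dots,\ell-1$. Put
$$r=(1-\theta)^{1/m},\qquad\lambda=\frac1{2m},\qquad\sigma=\frac r{1-\lambda\theta},$$
$$P=I-(1-\theta)S^m,\qquad H=P^\top P,\qquad V=\sigma S\big((1-\lambda)I+\lambda S^{-m}\big),\qquad Q=\frac{I+V}2 .$$
These matrices are circulant, so they are normal and commute. For $u,w\in\mathbb R^\ell$ define
$$h_1(u,w)=\|Pw\|^2+\frac14\|P(u-Qw)\|^2,\qquad h_2(u,w)=h_1(w,u),\qquad h_0(u,w)=\frac{\|Hu\|^2+\|Hw\|^2}{24m},$$
$$F=\max_{0\le s\le1}\varphi_s,\qquad\varphi_s=sh_1+(1-s)h_2+s(1-s)h_0 .$$

**Lemma 4.** The function $F$ is $\theta^2/3$-strongly convex and $121m$-smooth, and its minimum is $F(0,0)=0$. Its block minimizers are
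$$\arg\min_uF(u,w)=Qw,\qquad\arg\min_wF(u,w)=Qu .$$

*Proof.* *Spectral estimates.* Consider an eigenvector of $S$ with eigenvalue $\zeta$, where $|\zeta|=1$. Let $\hat P,\hat V,\hat Q$ be the corresponding eigenvalues of $P,V,Q$, and put $t=|1-\zeta^m|^2$. Then
$$|\hat P|^2=\theta^2+(1-\theta)t\in[\theta^2,4],\qquad|\hat V|^2=\sigma^2\big(1-\lambda(1-\lambda)t\big).$$
Since $r\le1-\theta/m=1-2\lambda\theta$, we have $\sigma\le1-\lambda\theta$. Therefore
$$1-|\hat V|^2\ge\max\Big\{\frac\theta{2m},\frac t{4m}\Big\}\ge\frac{\theta+t}{6m}\ge\frac{|\hat P|^2}{6m}.$$
The parallelogram identity now gives
$$|\hat Q|^2+|1-\hat Q|^2=\frac{1+|\hat V|^2}2\le1-\frac{|\hat P|^2}{12m}. \tag{9}$$
In particular, $\|Q\|\le1$.

*Block minimizers.* At a point with $u=Qw$ we have $h_1=\|Pw\|^2$ and $h_0\le\|Hw\|^2/(12m)$. Using $\|I+Q\|\le2$ and (9),
$$h_2=\|QPw\|^2+\frac14\|(I-Q^2)Pw\|^2\le\|QPw\|^2+\|(I-Q)Pw\|^2\le h_1-\frac{\|Hw\|^2}{12m}\le h_1-h_0 .$$
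So $\varphi_s\le h_1-(1-s)^2h_0\le h_1$ at this point, and $F(Qw,w)=\|Pw\|^2$. For $u\ne Qw$ we have $F(u,w)\ge h_1(u,w)>\|Pw\|^2$. The second block is symmetric.

*Strong convexity.* Write $x=(u,w)$, and let $P$ and $H$ act on both blocks. Let $K_1$ be the symmetric matrix of the form $\|w\|^2+\frac14\|u-Qw\|^2$. Let $K_2$ be the same matrix with the blocks exchanged. By Cauchy–Schwarz,
$$\|u\|^2\le\big(\|w\|+\|u-Qw\|\big)^2\le5\langle x,K_1x\rangle .$$
Also $\|u-Qw\|^2\le2\|x\|^2$. Hence $\frac16I\preceq K_i\preceq\frac32I$ for $i=1,2$. Since $h_i=\langle Px,K_iPx\rangle$,
$$\frac{\theta^2}3I\preceq\nabla^2h_i\preceq12I\quad(i=1,2),\qquad0\preceq\nabla^2h_0\preceq\frac43I .$$
Thus $\frac{\theta^2}3I\preceq\nabla^2\varphi_s\preceq13I$. As a maximum of these quadratic forms, $F$ is $\theta^2/3$-strongly convex and has minimum $F(0)=0$.

*Smoothness.* For $x\ne0$ we have $h_0(x)>0$. The maximizer $s(x)$ is then unique: it is the projection of $\frac12+\frac{h_1-h_2}{2h_0}$ onto $[0,1]$. By Danskin's theorem, $\nabla F(x)=\nabla\varphi_s(x)$ at $s=s(x)$. Commutativity gives
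$$\nabla h_i=2K_iHx\quad(i=1,2),\qquad\nabla h_0=\frac{H^2x}{12m}. \tag{10}$$
The map $\nabla F$ is locally Lipschitz away from zero. Almost everywhere, its derivative is either $\nabla^2\varphi_s$ or
$$\nabla^2\varphi_s+\frac{bb^\top}{2h_0},\qquad b=\nabla h_1-\nabla h_2+(1-2s)\nabla h_0 .$$
Since $\|K_1-K_2\|\le\frac43$ and $\|H\|\le4$, formula (10) gives $\|b\|\le3\|Hx\|$. Hence $\|b\|^2/(2h_0)\le108m$, and the derivative has norm at most $13+108m\le121m$. At zero, $F$ is differentiable and $\nabla F$ is continuous, because $F(x)=O(\|x\|^2)$ and $\nabla F(x)=O(\|x\|)$. So $\nabla F$ is $121m$-Lipschitz everywhere. ∎

Fix $\alpha>0$, and let $\xi_j=\alpha r^j$ for $0\le j<\ell$.

**Lemma 5.** Suppose that $u$ and $w$ agree with $\xi$ on an interval of indices $[j_1,j_2]\subset[0,\ell-1]$. Then:

1. $Qu$ and $Qw$ agree with $\xi$ on $[j_1+1,\ j_2-m]$.
2. Both blocks of $\nabla F(u,w)$ vanish on $[j_1+2m,\ j_2-2m]$.

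*Proof.* For $j\in[j_1+1,j_2-m]$,
$$(Vw)_j=\sigma\big((1-\lambda)\xi_{j-1}+\lambda\xi_{j-1+m}\big)=\sigma(1-\lambda\theta)\xi_{j-1}=\xi_j .$$
The same holds for $u$, which proves the first claim.

Next, $(Pw)_j=\xi_j-r^m\xi_{j-m}=0$ on $[j_1+m,j_2]$, and likewise for $u$. So $Hu$ and $Hw$ vanish on $[j_1+m,j_2-m]$. The matrix $H$ and the blocks of $K_1,K_2$ are linear combinations of the powers $S^i$ with $|i|\le m$. The second claim now follows from (10). ∎

**Theorem 4.** There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $R>0$, $0\le\mu\le L/1500$, $G\ge1$, $B\ge0$ and $W=G+B/n$. There is an $L$-smooth, $\mu$-strongly convex function with $n$ blocks and $\|x_*\|=R$ on which every run of a zero-respecting method, with at most $nG$ block gradients and $B$ block minimizations, outputs a point $x$ with
$$\Delta(x)\ge c_0\Big(\mu+\frac L{GW}\Big)R^2\exp\Big(-C_0\big(\sqrt{qGW}+qW\big)\Big). \tag{11}$$
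Such a function also exists for each deterministic method with these budgets and any finite budget of values and line searches.

*Proof.* Choose
$$q'=\max\Big\{q,\frac1{1500\,GW}\Big\},\qquad m=\Big\lfloor\min\Big\{\frac WG,\frac1{1500\,q'}\Big\}\Big\rfloor,\qquad\theta=\sqrt{363\,mq'} .$$
Then $m\ge1$ and $\theta\le\frac12$. Let $\nu=\lfloor n/2\rfloor$, so that $\nu\ge n/3$, and define
$$f(x)=\frac L{121m}\sum_{c=1}^\nu F(\xi-x_{2c-1},\ \xi-x_{2c}).$$
If $n$ is odd, add $\frac L2\|x_n\|^2$. By Lemma 4, $f$ is $L$-smooth and $q'L$-strongly convex. Choose $\alpha$ so that $\|x_*\|^2=2\nu\|\xi\|^2=R^2$.

*Zero-respecting methods.* Suppose that a run requests $G_c$ block gradients and $B_c$ block minimizers in pair $c$. By Lemmas 4 and 5 and induction on the calls, both blocks of this pair in the output vanish on the interval
$$[\,j_c,\ \ell-1-2mG_c-mB_c\,],\qquad j_c=2mG_c+B_c .$$
Take $\ell$ so large, in terms of the budgets, that the length $\ell'$ of this interval always satisfies $r^{2\ell'}\le\frac12$. The sum of $\xi_j^2$ over the interval is then at least $\frac12r^{2j_c}\|\xi\|^2$.

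The average of $j_c$ over the pairs is at most $(2mnG+B)/\nu\le6mG+3W$. Strong convexity and Jensen's inequality give
$$\Delta(x)\ge\frac{q'L}2\|x-x_*\|^2\ge\frac{q'LR^2}4\,r^{12mG+6W}. \tag{12}$$
We have $\ln(1/r)\le2\theta/m\le39\sqrt{q'/m}$. The choice of $m$ gives
$$G\sqrt{q'm}\le\sqrt{q'GW},\qquad W\sqrt{q'/m}\le\sqrt2\,\max\big\{\sqrt{q'GW},\ 39q'W\big\}.$$
The choice of $q'$ gives
$$\sqrt{q'GW}\le\sqrt{qGW}+1,\qquad q'W\le qW+1,\qquad q'L\ge\frac1{1501}\Big(\mu+\frac L{GW}\Big).$$
Substituting these estimates into (12) proves (11).

*Deterministic methods.* Embed each block in a larger space by a matrix $U_i$ with $\ell$ orthonormal columns, and put
$$f_U(x)=f(U_1^\top x_1,\dots,U_n^\top x_n)+\frac L2\sum_i\|x_i-U_iU_i^\top x_i\|^2 .$$
This function has the same $L$, $q'$ and $R$. If $n$ is odd, fix $U_n$ at the start.

For each pair, maintain the interval described above and leave the columns indexed by it undetermined. When a call shortens the interval, fix the columns that leave it. Choose them orthonormal, orthogonal to the columns already fixed, and orthogonal to the corresponding blocks of all points submitted so far, including the current one. A line search counts as the submission of two points. These choices are possible in a sufficiently large dimension.

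Every submitted point then has zero coordinates on the interval that was current when it was submitted. By Lemmas 4 and 5, each answer depends only on columns that are fixed by the time it is given. At the end, treat the output as one more submitted point and fix the remaining columns. All answers agree with the resulting $f_U$, and (12) holds as before. ∎

## Comparison of the bounds

Theorem 1 counts calls in expectation. By Markov's inequality, a method with expected budgets $G$ and $B$ stays within $4G$ and $4B$ with probability at least $\frac12$. So (11) also holds, with other constants, for the expected error of zero-respecting methods with expected budgets.

Given integers $G\ge1$ and $B\ge0$, run Algorithm 1 with $N=G+B$ and $p=G/N$.

- If $qW\le G$, then $qW\le\sqrt{qGW}$, and (5) matches (11). This includes the convex case, where the optimal error is $\Theta(LR^2/(GW))$.
- If $qW>G$, use option (b). After $\lceil N/2\rceil$ iterations, (5) gives an expected error of at most $8LR^2/(GW)\le8\mu R^2$. The remaining iterations multiply it by at most $e^{(1-qW)/2}$. Since $\sqrt{qGW}\le qW$, this again matches (11).

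This establishes (3) for zero-respecting methods when $\mu\le L/1500$. For fixed $n$, including the classical two-block case, Theorem 2 gives the same order as (11) throughout its range of $m$. Algorithm 2 is therefore optimal in that range among all deterministic methods.

Suppose now that a gradient costs as much as $\chi$ block minimizations, where $n\le\chi\le n\kappa$. Every allocation of the budgets satisfies
$$\chi G+B\ge\max\{\sqrt{\chi nGW},\ nW\}.$$
Together with (11), this bounds the total cost from below. Option (a) with $p=1/(1+\chi)$ attains that bound. As $\varepsilon\to0$, the costs are as follows.

| Method | Order of the cost, divided by $\ln(1/\varepsilon)$ |
|---|---|
| Bound (2) of [1] | $\chi\sqrt{n\kappa}$ |
| Optimal first-order methods | $\chi\sqrt\kappa$ |
| Randomized alternating minimization | $n\kappa$ |
| Algorithm 1, and the lower bound | $\sqrt{\chi n\kappa}$ |

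For $\chi=n\sqrt\kappa$, the best earlier entry is $n\kappa$, while Algorithm 1 gives $n\kappa^{3/4}$.

## Conclusion

The convergence theorem of [1] extends to any ratio between gradients and exact block minimizations. With $G$ in the role of the iteration count, its constant $nL$ is replaced by $L/(1+B/(nG))$. In the Polyak–Łojasiewicz case the same gain is available without knowing $L$ or $\mu$, at an additive logarithmic cost. In the convex case the adaptive bound uses the level-set radius $D$ in place of $R$.

The lower bound shows that this exchange rate is optimal in high dimension. It also shows that one block minimization per gradient cannot improve the worst-case order of accelerated gradient descent on this class. The sharp constants in (3), and lower bounds for randomized methods that are not zero-respecting, are not determined here.
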